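\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{Def}{Definition}
\newtheorem{lem}{Lemma}
\newtheorem{rem}{Remark}
\newtheorem{thm}{Theorem}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\id}{\mathrm{id}}
\newcommand{\fix}{\operatorname{fix}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\ER}{\operatorname{ER}}
\newcommand{\tanon}{t_{\mathrm{anon}}^{\beta}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cE}{\mathcal{E}}

\title{Matching stops halfway to mixing: Sharp anonymization times under Markovian error}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the edgelighter model of Li, Levin, Zhao and Lyzinski, a random walker corrupts a dense Erd\H{o}s--R\'enyi graph by resampling each vertex pair that it traverses. Those authors proved that graph matching breaks down after $\Theta(n^2\log n)$ steps. We locate the breakdown and show that it has two stages. The true alignment is the unique optimum until time $\frac{n^2}{4}\log\frac{n}{4\log n}+o(n^2/\log n)$, when the number of mismatched vertices jumps to $n^{1/2+o(1)}$. About $n^2/(4\log n)$ steps later the matching collapses, and no estimator can then recover a positive fraction of the labels. The time of this collapse obeys a central limit theorem, with explicit centering and scale $n^{3/2}/\sqrt{8\log n}$. We also prove cutoff for the edgelighter walk at $\frac12n^2\log n$, so anonymization takes asymptotically half of the mixing time. The proofs combine a $\chi^2$ comparison between Markovian and independent noise with a refinement of the known thresholds for independent noise.
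\end{abstract}

\section{Introduction}

A network released without its vertex labels can often be re-identified by aligning it with a labeled copy \cite{NS}. How much noise prevents this is well understood, to first order, when the noise acts independently on different edges \cite{CK,Gan,WXY}. To study dependent noise, Li, Levin, Zhao and Lyzinski \cite{LLZL} introduced the edgelighter walk, which turns a graph $G_0$ into a sequence of increasingly corrupted copies $G_t$.

Their main result for Erd\H{o}s--R\'enyi graphs \cite[Theorems 1 and 2]{LLZL} has two parts, each holding with high probability. If $t\le cn^2\log n$ with $c<\alpha/5$, optimal matchings of $G_0$ and $G_t$ shuffle fewer than $n^\alpha$ labels. If $t\ge4n^2\log n$, some optimal matching shuffles more than $n^\beta$ labels, for any $\beta<1$. They showed that the mixing time also has order $n^2\log n$, and conjectured a phase transition at edge correlation of order $\sqrt{\log n/n}$.

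We prove this conjecture and determine the anonymization time well beyond its leading constant, which is $1/4$. For $\beta\ge1/2$ we find its limit law. The results are stated in Sections \ref{sec:main} and \ref{sec:mix} and proved in the Appendix.

\subsection{Notation}

Throughout, $p\in(0,1)$ is fixed, $V=[n]$, $N=\binom n2$, and
\[
\gamma=\frac{1-2p}{\sqrt{p(1-p)}},\qquad
\kappa=\frac{\max(p,1-p)}{\sqrt{p(1-p)}},\qquad
\rho_t=e^{-2t/n^2}.
\]
The letter $e$ as an index runs over $\binom V2$. A permutation $\sigma$ of $V$ acts on pairs in the natural way. It has $\fix(\sigma)$ fixed points and \emph{shuffles} $|\sigma|=n-\fix(\sigma)$ labels. At most $n^k$ permutations shuffle $k$ or fewer labels. We write $\Phi$ for the standard normal distribution function. An event holds \emph{with high probability} (w.h.p.) if its probability is $1-o(1)$, and \emph{with overwhelming probability} (w.o.p.) if it is $1-n^{-\omega(1)}$. Positive constants $c,C$ may depend on $p$ and other fixed parameters, and may change between lines.

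\subsection{The Graph Matching Problem}

For adjacency matrices $A,B$, let $a_e=(A_e-p)/\sqrt{p(1-p)}$ and $b_e=(B_e-p)/\sqrt{p(1-p)}$, with $a_{ii}=b_{ii}=0$. Thus $|a_e|,|b_e|\le\kappa$.

\begin{Def}
An \emph{optimal matching} is a permutation maximizing $S(\sigma)=\sum_ea_{\sigma e}b_e$.
\end{Def}

\noindent Standardizing does not affect the maximizers, so this is the problem of maximizing $\operatorname{Tr}(APBP^T)$ over permutation matrices considered in \cite{LLZL}.

\subsection{Random Graph Models}

In $\ER(n,p)$ each pair is an edge independently with probability $p$. Let $\QQ$ be the law of two independent such graphs.

\begin{Def}
Under the \emph{correlated Erd\H{o}s--R\'enyi law} $\PP_\rho$, we have $A\sim\ER(n,p)$ and, independently for each $e$, $B_e$ copies $A_e$ with probability $\rho$ and is otherwise a fresh Bernoulli$(p)$ variable.
\end{Def}

The closest earlier results concern this model. Wu, Xu and Yu \cite{WXY} showed that exact recovery is possible if $n\rho^2\ge(4+\epsilon)\log n$, and that recovery of a positive fraction is impossible if $n\rho^2\le(4-\epsilon)\log n$. For Gaussian weights, Ganassali \cite{Gan} ruled out exact recovery when $n\rho^2\le4\log n-\log\log n-\omega(1)$. Both of our transitions occur at $n\rho^2=4\log n+O(1)$, a range that these results leave undecided. In Gaussian planted matching, which is a linear assignment problem, a jump to about $\sqrt n$ errors caused by long cycles was found by Dai, Cullina and Kiyavash \cite{DCK}. Our first transition is its counterpart for graphs.

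\subsection{Markov Error Model}

\begin{Def}[Standard edgelighter walk \cite{LLZL}]
Let $L_0,L_1,\dots$ be independent and uniform on $V$. If $L_{t+1}\ne L_t$, obtain $G_{t+1}$ from $G_t$ by replacing the state of the pair $\{L_t,L_{t+1}\}$ with a fresh Bernoulli$(p)$ variable. Otherwise let $G_{t+1}=G_t$.
\end{Def}

\noindent This is the case $1-q_1=q_2=p$ treated in Theorems 1 and 2 of \cite{LLZL}. Let $U_t$ be the set of pairs not traversed by time $t$. Given $G_0$ and the walk, $G_t$ agrees with $G_0$ on $U_t$ and has independent Bernoulli$(p)$ entries elsewhere. The chain $Z_t=(L_t,G_t)$ has stationary law $\pi^\circ=\mathrm{Unif}(V)\otimes\ER(n,p)$.

\section{Mixing and Matching}

We use the following notions from \cite{LLZL}, with $A$ and $B$ the adjacency matrices of $G_0$ and $G_t$.

\begin{Def}
Let $\alpha,\beta\in(0,1)$. The graphs $G_0,G_t$ are \emph{$\alpha$-matchable} if w.h.p.\ $S(\sigma)<S(\id)$ whenever $|\sigma|\ge n^\alpha$. They are \emph{$\beta$-anonymized} if w.h.p.\ some optimal matching shuffles more than $n^\beta$ labels. The \emph{$\beta$-anonymization time} is the random variable
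\[
\tanon=\min\{t:\text{every optimal matching of $G_0$ and $G_t$ shuffles more than $n^\beta$ labels}\}.
\]
\end{Def}

\begin{Def}
Let $d(t)=\max_z\|\PP_z(Z_t\in\cdot)-\pi^\circ\|_{TV}$. The \emph{mixing time} is $t_m=\min\{t:d(t)<1/4\}$.
\end{Def}

\section{Sharp anonymization times in the Erd\H{o}s--R\'enyi setting}
\label{sec:main}

Let $G_0\sim\ER(n,p)$ be independent of the walk, and set
\[
t_1=\frac{n^2}4\log\frac n{4\log n},\qquad
t_2=\frac{n^2}4\log\frac n{4(\log n-1)}-\frac{\gamma^2}6n^{3/2}\sqrt{\log n-1},\qquad
w_n=\frac{n^{3/2}}{\sqrt{8\log n}}.
\]
Both times are $(\frac14+o(1))n^2\log n$, and $t_2-t_1\sim n^2/(4\log n)$. Our main result is proved in Appendix \ref{app:main}.

\begin{thm}\label{thm:main}
\begin{enumerate}
\item[(i)] If $0<\beta<1/2$, then $\dfrac{\tanon-t_1}{n^2/\log n}\to0$ in probability.
\item[(ii)] If $1/2\le\beta<1$, then $\dfrac{\tanon-t_2}{w_n}\to N(0,1)$ in distribution.
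\end{enumerate}
\end{thm}

The next theorem, proved in the same place, describes deterministic times. It also shows that the collapse at $t_2$ affects every estimator.

\begin{thm}\label{thm:fixed}
Fix $\epsilon>0$ and let $t=t(n)$.
\begin{enumerate}
\item[(i)] If $t\le t_1-\epsilon n^2/\log n$, then w.h.p.\ the identity is the unique optimal matching.
\item[(ii)] If $t\ge t_1+\epsilon n^2/\log n$, then $G_0$ and $G_t$ are $\beta$-anonymized for every $\beta<1/2$.
\item[(iii)] If $(t-t_2)/w_n\to x\in[-\infty,\infty]$, then
\[
\PP\big[S(\sigma)<S(\id)\text{ whenever }|\sigma|\ge\sqrt n/\log n\big]\to1-\Phi(x).
\]
Moreover, if $G_t$ is relabeled uniformly at random, any estimator based on $G_0$ and the relabeled graph recovers more than $\sqrt n\log n$ labels with probability at most $1-\Phi(x)+o(1)$.
\end{enumerate}
\end{thm}

\noindent In particular, the condition $c<\alpha/5$ of \cite{LLZL} becomes $c<1/4$, with exact recovery as the conclusion, and their constant $4$ can be replaced by any constant above $1/4$.

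\subsection{Comparison with Independent Noise}

The following theorem, proved in Appendix \ref{app:chi}, removes the dependence between edges. It holds for every initial graph.

\begin{thm}\label{thm:chi}
Fix $c>1/8$. Let $P_t^a$ be the law of $G_t$ given $G_0$, and let $P_\rho^a$ be the law of $B$ under $\PP_\rho$ given the same initial graph. Uniformly over $G_0$ and $t\ge cn^2\log n$, we have $\|P_t^a-P_{\rho_t}^a\|_{TV}\to0$. If also $t\le4n^2\log n$, then $\chi^2(P_t^a\,\|\,P_{\rho_t}^a)\to0$ uniformly.
\end{thm}

\begin{rem}
\emph{Our analysis also refines \cite{WXY} for independent noise. Let $n\rho^2=4\log n+c$ with $c\in\mathbb R$ fixed. The lemmas of Appendices \ref{app:near}--\ref{app:far} show that the following hold w.h.p.\ under $\PP_\rho$. If $c>0$, recovery is exact. If $-4<c<0$, every optimal matching shuffles $n^{1/2+o(1)}$ labels. If $c<-4$, any estimator recovers at most $\sqrt n\log n$ labels.}
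\end{rem}

The two transitions have different causes. At $t_1$, cycles of logarithmic length that improve on the true alignment become abundant. At $t_2$, the log-likelihood ratio of the true alignment falls to $\log n!$, and its normal fluctuations produce the limit law, as they do in channel coding \cite{PPV}. The main difficulty is to show that the improving cycles are too few to shift the second transition. This is Lemma \ref{lem:gap}.

\section{Global Anonymization Before Mixing}
\label{sec:mix}

Li et al.\ gave a block model in which one small community is anonymized before the noise mixes. At the level of leading constants, the whole graph is anonymized before mixing already in the Erd\H{o}s--R\'enyi setting. The proof is in Appendix \ref{app:cut}.

\begin{thm}\label{thm:cut}
For every $x\in\mathbb R$,
\[
d\big(\lfloor\tfrac12n^2\log n+xn^2\rfloor\big)\to2\Phi\Big(\frac{\kappa e^{-2x}}{2\sqrt2}\Big)-1.
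\]
Hence $t_m=\frac12n^2\log n+O(n^2)$, and $\tanon/t_m\to1/2$ in probability for every $\beta\in(0,1)$.
\end{thm}

\noindent The location is analogous to the cutoff at half the cover time known for lamps on the vertices of complete graphs and many transient graphs \cite{HJ,PR,MP}.

\section{Conclusion and Discussion}

Edgelighter noise becomes indistinguishable from independent noise well before it threatens the matching. It then destroys the matching in two stages, both near half the mixing time. Our results are asymptotic, some error terms decay very slowly, and no efficient matching algorithm is claimed. We have not determined the fluctuations of $\tanon$ for $\beta<1/2$, and we do not treat vanishing $p$ or the block edgelighter walk of \cite{LLZL}.

\begin{thebibliography}{99}
\bibitem{BLM} S. Boucheron, G. Lugosi and P. Massart. \emph{Concentration Inequalities}. Oxford University Press, 2013.
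\bibitem{CK} D. Cullina and N. Kiyavash. Exact alignment recovery for correlated Erd\H{o}s--R\'enyi graphs. arXiv:1711.06783.
\bibitem{DCK} O. E. Dai, D. Cullina and N. Kiyavash. Gaussian database alignment and Gaussian planted matching. arXiv:2307.02459.
\bibitem{DWXY} J. Ding, Y. Wu, J. Xu and D. Yang. The planted matching problem: Sharp threshold and infinite-order phase transition. arXiv:2103.09383.
\bibitem{Fin} H. Finner. A generalization of H\"older's inequality and some probability inequalities. \emph{Ann. Probab.} 20, 1992.
\bibitem{Gan} L. Ganassali. Sharp threshold for alignment of graph databases with Gaussian weights. arXiv:2010.16295.
\bibitem{HJ} O. H\"aggstr\"om and J. Jonasson. Rates of convergence for lamplighter processes. \emph{Stochastic Process. Appl.} 67, 1997.
\bibitem{KNW} D. Kunisky and J. Niles-Weed. Strong recovery of geometric planted matchings. arXiv:2107.05567.
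\bibitem{LLZL} Z. Li, K. D. Levin, Z. Zhao and V. Lyzinski. Matching and mixing: Matchability of graphs under Markovian error. arXiv:2601.20020.
\bibitem{MP} J. Miller and Y. Peres. Uniformity of the uncovered set of random walk and cutoff for lamplighter chains. \emph{Ann. Probab.} 40, 2012.
\bibitem{MS} T. S. Motzkin and E. G. Straus. Maxima for graphs and a new proof of a theorem of Tur\'an. \emph{Canad. J. Math.} 17, 1965.
\bibitem{NS} A. Narayanan and V. Shmatikov. De-anonymizing social networks. \emph{IEEE Symposium on Security and Privacy}, 2009.
\bibitem{PR} Y. Peres and D. Revelle. Mixing times for random walks on finite lamplighter groups. \emph{Electron. J. Probab.} 9, 2004.
\bibitem{PPV} Y. Polyanskiy, H. V. Poor and S. Verd\'u. Channel coding rate in the finite blocklength regime. \emph{IEEE Trans. Inform. Theory} 56, 2010.
\bibitem{WXY} Y. Wu, J. Xu and S. H. Yu. Settling the sharp reconstruction thresholds of random graph matching. \emph{IEEE Trans. Inform. Theory} 68, 2022.
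\bibitem{WXYt} Y. Wu, J. Xu and S. H. Yu. Testing correlation of unlabeled random graphs. \emph{Ann. Appl. Probab.} 33, 2023.
\end{thebibliography}

\section{Appendix}

Besides the classical limit theorems and the inequalities of Hoeffding, McDiarmid and Berry--Esseen, we use three published results.
\begin{itemize}
\item \emph{Finner's inequality} \cite{Fin}. If the $z_e$ are independent and $f_v\ge0$ depends only on $(z_e)_{e\ni v}$, then $\E\prod_vf_v\le\prod_v(\E f_v^2)^{1/2}$.
\item \emph{Talagrand's inequality} \cite[Chapter 7]{BLM}. A convex $L$-Lipschitz function of independent variables in $[-\kappa,\kappa]$ exceeds its median by $u$ or more with probability at most $2e^{-u^2/(16\kappa^2L^2)}$.
\item \emph{The Motzkin--Straus inequality} \cite{MS}. For weights $W_i\ge0$ on the vertices of a graph with independence number $m$, the sum of $W_iW_j$ over ordered pairs that are equal or adjacent is at least $(\sum_iW_i)^2/m$.
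\end{itemize}

\subsection{Proof of Theorem \ref{thm:chi}}
\label{app:chi}

Write $s=2t/n^2$ and $\rho=e^{-s}$. For a complex vector $z=(z_e)$, let $Z$ be the corresponding symmetric matrix with zero diagonal. Put $\mathbf u=\one/\sqrt n$ and
\[
M=\mathbf u\mathbf u^T-Z/n,\qquad \Sigma=\sum_ez_e,\qquad g(z)=e^{s\Sigma}\,\mathbf u^TM^t\mathbf u .
\]
Summing over trajectories gives $g(\one_H)=\rho^{-|H|}\PP(H\subseteq U_t)$. Since $\|M\|_F^2=1+\frac2{n^2}\sum_e(|z_e|^2-2\re z_e)$ and $|\mathbf u^TM^t\mathbf u|\le\|M\|_F^t$,
\begin{equation}\label{eq:frob}
|g(z)|^2\le\exp\Big(s\sum_e|z_e|^2\Big),\qquad\text{and in particular}\qquad\PP(e\in U_t)\le\rho_t^{1/2}.
\end{equation}
If $t>4n^2\log n$, both models therefore resample every pair w.h.p. It remains to prove the $\chi^2$ statement, which implies convergence in total variation. From now on $s\asymp\log n$ and $s\sqrt n\rho^2\to0$.

\paragraph{Step 1: reduction to a random complex matrix.}
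The point mass at $a_e$ has density $1+a_eb_e$ with respect to the law of a fresh $b_e$. Hence, with $\theta_e=\rho a_eb_e/(1+\rho a_eb_e)$,
\[
\frac{dP^a_t}{dP^a_\rho}=\E_{U_t}\prod_e\Big(1+\Big(\frac{\one\{e\in U_t\}}\rho-1\Big)\theta_e\Big)=\sum_F\nu_F\prod_{e\in F}\theta_e,
\qquad\nu_F=\sum_{H\subseteq F}(-1)^{|F\setminus H|}g(\one_H).
\]
Under $P^a_\rho$ the $\theta_e$ are independent and centered, with variance at most $2\kappa^2\rho^2$. So $1+\chi^2\le\sum_F(2\kappa^2\rho^2)^{|F|}\nu_F^2$.

Let $R^2=1.1$ and $q=20\kappa^2\rho^2$. Take the $z_e$ independent, equal to $0$ with probability $1-q$ and otherwise uniform on the circle of radius $R$. Put $\phi_e=\one\{z_e\ne0\}/(z_e-1)$. For entire $f$, Cauchy's formula gives $\E f(z_e)=f(0)$ and $\E[\phi_ef(z_e)]=q(f(1)-f(0))$. Thus $\E[g\prod_{e\in F}\phi_e]=q^{|F|}\nu_F$. Also $\E\phi_e=0$ and $\E|\phi_e|^2=q/(R^2-1)=10q$. The products $\prod_{e\in F}\bar\phi_e$ are therefore orthogonal, and Bessel's inequality yields
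\[
1+\chi^2\le\sum_F(q/10)^{|F|}\nu_F^2\le\E|g(z)|^2 .
\]
We show that the right side is at most $1+o(1)$. Let the support of $z$ have $k$ edges and degrees $d_v$, and put $k_1=n^2\rho^{1/2}$. By \eqref{eq:frob},
\[
\E[|g|^2;k>k_1]\le\sum_{k>k_1}(eNq/k)^k\rho^{-1.1k}\le\sum_{k\ge1}(C\rho^{0.4})^k=o(1).
\]

\paragraph{Step 2: a perturbation bound.}
Suppose that $\|Z\|_{op}/n\le\varepsilon$, where $\varepsilon=o(1)$ is deterministic. Put $m=2\Sigma/n^2$, $\zeta_v=\sum_{e\ni v}z_e$ and $\mathbf w=Z\mathbf u/n-m\mathbf u$. Then $\mathbf u^T\mathbf w=0$, both $|m|$ and $\|\mathbf w\|$ are at most $\varepsilon$, and
\[
\mathbf w^T\mathbf w=n^{-3}\sum_v\zeta_v^2-m^2,\qquad\|\mathbf w\|^2\le n^{-3}\sum_v|\zeta_v|^2.
\]
We have $M^j\mathbf u=r_0\cdots r_{j-1}(\mathbf u+\mathbf h_j)$ with $\mathbf u^T\mathbf h_j=0$, where $\mathbf h_0=0$ and
\[
r_j=1-m-\mathbf w^T\mathbf h_j,\qquad
\mathbf h_{j+1}=-\big(\mathbf w+(I-\mathbf u\mathbf u^T)Z\mathbf h_j/n\big)/r_j .
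\]
By induction $\|\mathbf h_j\|\le2\|\mathbf w\|$ and $r_j=1+O(\varepsilon)$. Hence, for $j\ge1$, $\|\mathbf h_j+\mathbf w\|\le C\varepsilon\|\mathbf w\|$ and $r_j=1-m+\mathbf w^T\mathbf w+O(\varepsilon\|\mathbf w\|^2)$. Now use $\log|r|^2\le2\re(r-1)+|r-1|^2$ and $tm=s\Sigma$. With $s'=2(t-1)/n^2$, this gives
\[
\log|g|^2\le\sum_vY_v+\frac{Cs|\Sigma|^2}{n^2},\qquad
Y_v=\frac{s'}n\big(\re\zeta_v^2+C\varepsilon|\zeta_v|^2\big).
\]
Call $v$ heavy if $d_v>n/40$. Then $|g|^2\le T_1T_2T_3$, where $T_1$ is the product of the $e^{Y_v}$ over heavy vertices, $T_2$ is the product over the others, and $T_3=e^{Cs|\Sigma|^2/n^2}$.

\paragraph{Step 3: moments of the three factors.}
Suppose that $k\le k_1$, that there are $h\ge1$ heavy vertices, and that $k'$ support edges meet them. Then $h\le80k_1/n=o(n)$ and $k'\ge hn/80$. The heavy degrees sum to at most $k'+h^2=(1+o(1))k'$. Since $Y_v\le1.2sd_v$, we get $T_1^{3/2}\le\rho^{-1.9k'}$. Summing over the heavy set and the edges meeting it,
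\[
\E[T_1^{3/2};k\le k_1]\le1+\sum_{h\ge1}n^h2^{hn}(q\rho^{-1.9})^{hn/80}=1+o(1).
\]
Given the support, $\Sigma$ is sub-Gaussian with variance proxy $O(k)$. As $sk_1/n^2\to0$, we have $\E[T_3^9;k\le k_1]\le1+o(1)$.

For $T_2$, condition on $d_v=d$. Rotation invariance gives $\E\zeta_v^2=0$, so $Y_v$ has mean $O(\varepsilon sd/n)$ and sub-exponential norm $O(sd/n)$. For $d\le n/s^2$ it follows that
\[
\E[e^{18Y_v}\mid d_v=d]\le1+C\varepsilon sd/n+Cs^2d^2/n^2 .
\]
For $n/s^2<d\le n/40$ we have $18Y_v\le sd/2$ and $\PP(d_v=d)\le(es^2q)^d\le e^{-sd}$. These degrees contribute at most $ne^{-n/(2s)}$. Since $\E d_v\le nq$ and $\E d_v^2\le nq+n^2q^2$, Finner's inequality gives
\[
\E T_2^9\le\exp\big(C(\varepsilon snq+s^2q+s^2nq^2)+o(1)\big)=\exp\big(C\varepsilon snq+o(1)\big).
\]

\paragraph{Step 4: conclusion.}
Split $\{k\le k_1\}$ according to whether $\max_vd_v\le\sqrt n$. On each part apply H\"older's inequality, with exponents $3/2,9,9,9$, to $T_1,T_2,T_3$ and the indicator of that part. On the first part we can take $\varepsilon=R/\sqrt n$, so it contributes at most $1+o(1)$. On the second we can take $\varepsilon=R\sqrt{2k_1}/n=o(1)$, so $\E T_2^9\le e^{o(\sqrt n)}$. This part has probability at most $n(e\sqrt nq)^{\sqrt n}\le e^{-\sqrt n}$, so it contributes $o(1)$. \qed

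\subsection{Independent noise: permutations near the identity}
\label{app:near}

In Appendices \ref{app:near}--\ref{app:far} we work under $\PP_\rho$. Put $\mu=\rho\sqrt n$ and $\xi=ne^{-\mu^2/4}$. Fix a constant $C_0\ge5$ and assume
\begin{equation}\label{eq:range}
\xi\le3,\qquad\mu^2\le C_0\log n .
\end{equation}
All estimates are uniform over such $\rho$. Let $k_0=\sqrt n/\log n$ and $\delta=1/(2C_0)$. Call $\sigma$ \emph{near} if $|\sigma|<k_0$, \emph{far} if $\fix(\sigma)\le\delta n$, and \emph{intermediate} otherwise.

We refer to $(i,i)$ as a vertex and to $(i,j)$, $i\ne j$, as an arc. Both belong to row $i$. Their scores are
\[
y_{ii}=\frac\mu2-\frac1{\sqrt n}\sum_la_{il}b_{il},\qquad
y_{ij}=\frac1{\sqrt n}\sum_la_{jl}b_{il}-\frac\mu2 .
\]
Write $y(\cH)$ for the total score of a set $\cH$ of vertices and arcs. If $\sigma$ shuffles the set $K$, let $\cH_\sigma=\{(i,i),(i,\sigma i):i\in K\}$. Expanding the sums gives
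\begin{equation}\label{eq:lin}
S(\sigma)-S(\id)=\sqrt n\,y(\cH_\sigma)+R_\sigma,\qquad
R_\sigma=\sum_{\{i,l\}\subseteq K}(a_{\sigma i,\sigma l}-a_{\sigma i,l}-a_{i,\sigma l}+a_{il})b_{il}.
\end{equation}
In particular $|R_\sigma|\le C|\sigma|^2$.

Call $a$ \emph{regular} if $|\sum_la_{il}a_{jl}-n\one\{i=j\}|\le n^{0.6}$ for all $i,j$. This holds w.o.p. Given $a$, the $b_e$ are independent, with mean $\rho a_e$ and variance $1+O(\rho)$. So for $u=O(\rho)$,
\begin{equation}\label{eq:mgf}
\log\E[e^{ub_e}\mid a]=\rho a_eu+u^2/2+O(\rho^3).
\end{equation}
Given a regular $a$, Hoeffding's inequality shows that w.h.p.
\begin{equation}\label{eq:max}
\max_{i,j}|y_{ij}|\le C\sqrt{\log n}.
\end{equation}

\begin{lem}\label{lem:tilt}
Condition on a regular $a$. Let $\cH$ have $h\le2k_0$ elements, at most three in each row, and let $\widetilde\PP$ be the law tilted by $e^{\mu y(\cH)/2}$. The following hold uniformly.
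\begin{enumerate}
\item[(a)] $\E e^{\mu y(\cH)/2}=(\xi/n)^{h/2}\exp\big(O(hn^{-1/3}+\rho h^2)\big)$.
\item[(b)] If $h\le\log^3n$, there are variables $\tilde y_{ij}$, $(i,j)\in\cH$, with $|\tilde y_{ij}-y_{ij}|\le n^{-1/3}$, whose rows are independent under $\widetilde\PP$. Each row is centered, has bounded fourth moments, and is asymptotically a standard normal vector.
\end{enumerate}
\end{lem}

\begin{proof}
Let $K$ be the set of rows used by $\cH$. Define $y^\circ_{ij}$ by omitting the terms $l\in K$ from $y_{ij}$. This changes each score by $O(h/\sqrt n)$, and different rows now depend on disjoint entries of $b$. Let $\iota_{ij}=-1$ if $i=j$ and $\iota_{ij}=1$ otherwise. For $i\in K$ and $l\notin K$, the coefficient of $b_{il}$ in $\mu y(\cH)/2$ is $u_{il}=\frac\rho2\sum_{j:(i,j)\in\cH}\iota_{ij}a_{jl}$.

Sum \eqref{eq:mgf} over these entries and use regularity. To $\log\E e^{\mu y^\circ(\cH)/2}$, each vertex contributes $\mu^2(-\frac12+\frac18+\frac14)$ and each arc contributes $\mu^2(\frac18-\frac14)$. Both equal $-\mu^2/8=\frac12\log(\xi/n)$. The error per row is $O(\rho^2n^{0.6}+n\rho^3)=O(n^{-1/3})$. Restoring the omitted terms costs $O(\rho h^2)$, which proves (a).

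The measure $\widetilde\PP$ is a product measure. Under it, $b_{il}$ has mean $\rho a_{il}+u_{il}+O(\rho^2)$ and variance $1+O(\rho)$. By regularity, each $y^\circ_{ij}$ has mean $O(\rho n^{0.1})$, and each row has covariance $I+o(1)$. Let $\tilde y_{ij}=y^\circ_{ij}-\widetilde\E y^\circ_{ij}$. Each row is a sum of independent centered vectors of size $O(n^{-1/2})$, which gives (b).
\end{proof}

\begin{lem}\label{lem:exact}
Suppose $\xi\le1-\epsilon$ for a fixed $\epsilon>0$. Then w.h.p.\ $S(\sigma)<S(\id)$ for all near $\sigma\ne\id$. For fixed $\beta>0$, this holds w.o.p.\ for all near $\sigma$ with $|\sigma|\ge n^\beta$.
\end{lem}

\begin{proof}
Condition on a regular $a$. Let $|\sigma|=k<k_0$ and $y=y(\cH_\sigma)$. By \eqref{eq:lin}, Lemma \ref{lem:tilt}(a) and $\rho k_0\to0$,
\[
\PP\big(S(\sigma)\ge S(\id)\big)\le\E e^{\mu y/2}\cdot\widetilde\E\big[e^{-\mu y/2};\,y\ge-Ck^2/\sqrt n\big]\le\big((1+o(1))\xi/n\big)^k .
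\]
The sum over all $\sigma$ with $|\sigma|=k$ is at most $(1-\epsilon/2)^k$. This proves the second claim. For fixed $k$, $y$ is asymptotically $N(0,2k)$ under $\widetilde\PP$, so the factor $\widetilde\E[\cdots]$ tends to $0$. Dominated convergence gives the first claim.
\end{proof}

The next proof borrows two ideas from planted matching. We restrict the scores of subpaths, as in \cite{DWXY}, and pack disjoint improving cycles, as in \cite{KNW}.

\begin{lem}\label{lem:cycles}
Suppose $\xi\ge1+\epsilon$ for a fixed $\epsilon>0$, and let $0<\beta<1/2$. Then w.h.p.\ every optimal matching shuffles more than $n^\beta$ labels.
\end{lem}

\begin{proof}
Condition on a regular $a$. Here $\mu^2\le4\log n$ and $\mu^2\sim4\log n$. Put $\eta=(1/2-\beta)/14$ and $r=\lceil c_1\log n\rceil$, where $c_1$ is chosen so that $(1+\epsilon)^r\ge\sqrt n$. A sequence of $r$ distinct labels defines a rooted cycle $\cC$ with elements $(i_1,i_1),(i_1,i_2),\dots,(i_r,i_r),(i_r,i_1)$. Call $\cC$ \emph{good} if $y(\cC)\ge\eta\mu$ and all partial sums of its scores, in this order, lie in $[-2\eta\mu,2\eta\mu]$. Every cyclic interval $\mathcal I$ of a good cycle has $y(\mathcal I)\le6\eta\mu$, so $e^{\mu y(\mathcal I)/2}\le n^{12\eta}$. Define
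\[
W(\cC)=(n/\xi)^re^{\mu y(\cC)/2}\one\{\cC\text{ is good}\}.
\]
By Lemma \ref{lem:tilt}(b) and the invariance principle for triangular arrays, under the tilted law the partial sums divided by $\mu$ converge to Brownian motion run for time $c_1/2$. Hence $\E W(\cC)\to c_2$ for a constant $c_2>0$. For vertex-disjoint $\cC,\cC'$, the same argument applied to $\cC\cup\cC'$ gives $\E W(\cC)W(\cC')\to c_2^2$. Both limits are uniform.

Now suppose that $\cC$ and $\cC'$ intersect and are not rotations of each other. Their common part consists of $j\ge1$ paths with $v$ vertices in total, and so has $2v-j$ elements. Bound the exponential weight of each common path by $n^{12\eta}$ and apply Lemma \ref{lem:tilt}(a) to the union. This gives
\[
\E W(\cC)W(\cC')\le2n^{12\eta j}n^{v-j/2}.
\]
Given $\cC$, there are at most $r^{3j}$ choices for the lengths of the paths and their positions in the two cycles. Each choice is realized by at most a fraction $2n^{-v}$ of all $\cC'$. The $r$ rotations of $\cC$ contribute at most $4rn^{12\eta}\xi^{-r}$ to the average over $\cC'$. Therefore the average of $\E W(\cC)W(\cC')\one\{\cC\cap\cC'\ne\emptyset\}$ over all ordered pairs is $O(r^3n^{12\eta-1/2})=o(1)$.

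By Chebyshev's inequality the average of $W(\cC)$ tends to $c_2$ in probability. By Markov's inequality the average of $W(\cC)W(\cC')\one\{\cC\cap\cC'\ne\emptyset\}$ is w.h.p.\ $o(n^{13\eta-1/2})$. The Motzkin--Straus inequality then provides $m=\lceil n^{1/2-13\eta}\rceil$ disjoint good cycles. By \eqref{eq:lin}, their product $\sigma$ satisfies
\[
S(\sigma)-S(\id)\ge m\eta\mu\sqrt n-C(mr)^2\ge m\sqrt n.
\]
By \eqref{eq:lin} and \eqref{eq:max}, a permutation shuffling at most $n^\beta$ labels gains only $O(n^\beta\sqrt{n\log n})=o(m\sqrt n)$.
\end{proof}

\subsection{Independent noise: intermediate permutations}

\begin{lem}\label{lem:gap}
W.o.p., $S(\sigma)<S(\id)$ for every intermediate $\sigma$.
\end{lem}

\begin{proof}
Write $k=|\sigma|$.

\emph{Case 1: $k_0\le k\le n/\log^3n$.} A plain union bound gives about $\xi^k$, which can diverge. We gain a factor $0.3$ per row by cutting $\sigma$ into pieces whose scores have prescribed signs.

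Condition on a regular $a$. Define shifted scores $y'_{ii}=y_{ii}-0.1$ and $y'_{ij}=y_{ij}+0.1+0.1/\mu$ for $i\ne j$. Then
\begin{equation}\label{eq:shift}
\mu y'(\cH_\sigma)=\mu y(\cH_\sigma)+0.1k.
\end{equation}
Let $r=\lceil\log^2n\rceil$. A \emph{piece} is a directed path or rooted cycle on distinct labels $i_1,\dots,i_j$ with $j\le r$, regarded as the set of all its vertices and arcs. It is \emph{admissible} if $y'_{i_li_l}\le0<y'_{i_li_{l+1}}$ for $2\le l\le j-1$. Let $\Xi$ be the sum of $(\mu y'(\cH))_+$ over all admissible pieces $\cH$.

On the event \eqref{eq:max}, we claim that every $\sigma$ satisfies
\begin{equation}\label{eq:cut}
\mu y'(\cH_\sigma)\le\Xi+O(k/\log n).
\end{equation}
First cut the cycles of $\sigma$ that are longer than $r$ into paths with at most $r$ vertices. This deletes at most $2k/r$ arcs and changes the left side by $O(k/\log n)$. Next delete all arcs with $y'\le0$. If a cycle is still intact and has at most one vertex with $y'>0$, it is admissible when suitably rooted. Split every other component at each non-end vertex with $y'>0$, giving a copy of that vertex to both sides. The last two operations cannot decrease the total score, and the resulting pieces are distinct and admissible. This proves \eqref{eq:cut}.

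Under the tilt associated with a piece, Lemma \ref{lem:tilt}(b) bounds the probability of admissibility by $(\Phi(0.1)^2+o(1))^{(j-2)_+}\le C(0.3)^j$, because $\Phi(0.1)<0.54$. A path has $2j-1$ elements, with one more vertex than arcs, and a cycle has $2j$ elements. Using $u_+\le e^{u/2}$, Lemma \ref{lem:tilt}(a) and $\xi\le3$, we obtain
\[
\E\Xi\le C\sum_{j\le r}n^j(0.3)^je^{j/20}\Big[\Big(\frac3n\Big)^{j-1/2}e^{-\mu/20}+\Big(\frac3n\Big)^j\Big]\le C\big(\sqrt n\,e^{-\mu/20}+1\big)=o(k_0),
\]
since $0.9e^{1/20}<1$ and $\mu\ge\sqrt{\log n}$.

Let $\Gamma_k=\max_{|\sigma|=k}\mu y(\cH_\sigma)$. By \eqref{eq:shift}, \eqref{eq:cut} and Markov's inequality, its median is at most $-0.08k$. It is a convex $O(\mu\sqrt k)$-Lipschitz function of $b$, so Talagrand's inequality gives $\PP(\Gamma_k\ge-0.04k)\le2e^{-ck/\log n}$. Thus w.o.p.\ $\Gamma_k<-0.04k$ for all $k$ in the present range.

Now remove the conditioning. The remainder $R_\sigma$ has mean $O(\rho k^2)$. It is a function, with bounded differences, of $\binom k2$ independent pairs $(a_e,b_e)$. By McDiarmid's inequality and a union bound over $n^k$ permutations, w.o.p.\ all these $\sigma$ satisfy $|R_\sigma|\le C(\rho k^2+k\sqrt{k\log n})$. As $k\le n/\log^3n$, this gives $\rho|R_\sigma|=o(k)$. By \eqref{eq:lin}, $\rho(S(\sigma)-S(\id))\le\Gamma_k+o(k)<0$.

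\emph{Case 2: $n/\log^3n<k<(1-\delta)n$.} As in \cite{WXY}, we bound the true and false scores separately. Let $E_K$ be the set of pairs meeting the shuffled set $K$. It is invariant under $\sigma$, and its size $N_k=k(n-(k+1)/2)$ satisfies $\rho^2N_k\ge(2+2\delta-o(1))k\log n$. Only pairs in $E_K$ contribute to $S(\sigma)-S(\id)$. Put $\tau=(1-\delta/8)\rho N_k$.

Hoeffding's inequality gives $\PP(\sum_{E_K}a_eb_e\le\tau)\le e^{-ck\log n}$. There are only $e^{O(k\log\log n)}$ sets $K$, so w.o.p.\ all true scores exceed $\tau$.

By McDiarmid's inequality, $|\sum_{E_K}a_ea_{\sigma e}|$ and $|\sum_{E_K}(a_e^2-1)|$ are at most $N_k/\log n$, except with probability $e^{-ckn/\log^2n}$. W.o.p.\ this holds for all $\sigma$ in the present range. For such $a$, \eqref{eq:mgf} and Chernoff's bound with parameter $\rho$ give
\[
\PP\Big(\sum_{E_K}a_{\sigma e}b_e\ge\tau\,\Big|\,a\Big)\le e^{-(1/2-\delta/8-o(1))\rho^2N_k}\le n^{-(1+\delta/3)k}.
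\]
A union bound over $\sigma$ finishes the proof.
\end{proof}

\subsection{Independent noise: far permutations}
\label{app:far}

Let $\Lambda_\sigma=\prod_e(1+\rho a_{\sigma e}b_e)$, so that $\Lambda_{\id}=d\PP_\rho/d\QQ$. Because $a_e$ and $b_e$ take two values, $\log(1+\rho a_eb_e)$ is a linear combination of $a_eb_e$, $a_e+b_e$ and $1$. Therefore
\begin{equation}\label{eq:LR}
\log\Lambda_\sigma=\lambda\big(S(\sigma)-N\rho\big)+\lambda'\sum_e(a_e+b_e)+NI(\rho),
\end{equation}
where $\lambda=\rho+O(\rho^2)$, $\lambda'=O(\rho^2)$, and
\[
I(\rho)=\E_{\PP_\rho}\log(1+\rho a_eb_e)=\rho^2/2-\gamma^2\rho^3/6+O(\rho^4)
\]
is increasing in $\rho$. So $\Lambda$ and $S$ order the permutations in the same way. Put
\[
D=\log\Lambda_{\id}-\log n!.
\]

\begin{lem}\label{lem:far}
We have $\frac1{n!}\sum_{\pi\text{ far}}(1+\fix(\pi))\,\E_\QQ[\Lambda_{\id}\Lambda_\pi]=O(1)$. Consequently, w.o.p.\ under $\PP_\rho$, every far $\pi$ has $\Lambda_\pi\le n!\,e^{\sqrt n}$.
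\end{lem}

\begin{proof}
We use the orbit computation of \cite{WXYt}. Averaging over $b$ gives $\prod_e(1+\rho^2a_ea_{\pi e})$. When this is expanded and averaged over $a$, only unions of orbits of $\pi$ on pairs survive. Hence $\E_\QQ[\Lambda_{\id}\Lambda_\pi]=\prod_O(1+\rho^{2|O|})$, the product being over those orbits.

Let $\pi$ have $f$ fixed points and $g$ two-cycles. It has $\binom f2+g$ orbits of length one and at most $(g+1)n$ of length two. Since $n\rho^4$ and $N\rho^6$ tend to $0$, the product is at most $2^{g+1}e^{\rho^2f^2/2}$. The fraction of permutations with given $f,g$ is at most $1/(f!\,2^gg!)$. For $3\le f\le\delta n$, \eqref{eq:range} and the monotonicity of $(\log f)/f$ give $\rho^2f\le\log f$. The sum is thus at most $C\sum_f(1+f)f^{f/2}/f!<\infty$. The second claim is Markov's inequality, since $\E_{\PP_\rho}\Lambda_\pi=\E_\QQ[\Lambda_{\id}\Lambda_\pi]$.
\end{proof}

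\begin{lem}\label{lem:conv}
\begin{enumerate}
\item[(a)] If $B$ is relabeled uniformly at random, any estimator, possibly randomized, recovers more than $\sqrt n\log n$ labels with probability at most $\PP_\rho(D>-2\sqrt n)+o(1)$.
\item[(b)] $\PP_\rho(D\le-2\sqrt n\text{ and some optimal matching is not far})\to0$.
\end{enumerate}
\end{lem}

\begin{proof}
Let $\cG_\sigma$ be the event that $\Lambda_\sigma\le n!\,e^{-2\sqrt n}$ and that $\Lambda_\tau<\Lambda_\sigma$ whenever $\sigma^{-1}\tau$ is intermediate. By Lemma \ref{lem:gap}, $\cG_{\id}$ and $\{D\le-2\sqrt n\}$ differ by an event of $\PP_\rho$-probability $o(1)$. If $\pi$ is intermediate, $\cG_{\id}$ and $\cG_\pi$ are disjoint. There are at most $n^{k_0}=e^{\sqrt n}$ near permutations. Hence
\begin{equation}\label{eq:notfar}
\frac1{n!}\sum_{\pi\text{ not far}}\E_\QQ[\Lambda_{\id}\Lambda_\pi;\cG_{\id}\cap\cG_\pi]\le e^{-\sqrt n}.
\end{equation}
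Note also that under $\QQ$ the law of $(\Lambda_{\sigma\tau})_\tau$ does not depend on $\sigma$.

(a) Given the hidden permutation $\sigma^*$, the observations have density $\Lambda_{\sigma^*}$ with respect to $\QQ$. Put $Y_{ij}=\frac1{n!}\sum_{\sigma:\sigma i=j}\Lambda_\sigma\one_{\cG_\sigma}$. By symmetry, \eqref{eq:notfar} and Lemma \ref{lem:far},
\[
\E_\QQ\sum_{i,j}Y_{ij}^2=\frac1{n!}\sum_\pi\fix(\pi)\,\E_\QQ[\Lambda_{\id}\Lambda_\pi;\cG_{\id}\cap\cG_\pi]=O(1).
\]
For an estimator $\hat\sigma$, the expected number of correct labels on the event $\cG_{\sigma^*}$ is $\E_\QQ\sum_iY_{i,\hat\sigma(i)}$. This is $O(\sqrt n)$ by Cauchy--Schwarz, and Markov's inequality gives (a).

(b) Let $\cE_\sigma=\cG_\sigma\cap\{\max_\tau\Lambda_\tau\le e^{2\sqrt n}\Lambda_\sigma\}$. Since $\E_{\PP_\rho}[\Lambda_\sigma/\Lambda_{\id}]=1$, w.h.p.\ all near $\sigma$ have $\Lambda_\sigma\le e^{2\sqrt n}\Lambda_{\id}$. In view of Lemma \ref{lem:gap}, it suffices to show that $\PP_\rho(\cE_{\id})\to0$. By symmetry this probability equals $\E_\QQ\frac1{n!}\sum_\sigma\Lambda_\sigma\one_{\cE_\sigma}$. By Cauchy--Schwarz and \eqref{eq:notfar},
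\[
\PP_\rho(\cE_{\id})^2\le e^{-\sqrt n}+\frac1{n!}\sum_{\pi\text{ far}}\E_\QQ\Big[\Lambda_{\id}\Lambda_\pi;\ \Big|\sum_e(a_e-a_{\pi e})b_e\Big|\le2\sqrt n/\lambda\Big].
\]
For far $\pi$, the sum $\sum_e(a_e-a_{\pi e})^2$ has mean at least $N$. By McDiarmid's inequality it is at least $N/2$ outside an event of $\QQ$-probability $e^{-cN}$. That event is negligible because $\Lambda_{\id}\Lambda_\pi\le e^{CN\rho}$. For the remaining $a$, tilt $b$ by $\Lambda_{\id}\Lambda_\pi$. The $b_e$ stay independent, with variances $1+o(1)$. The Berry--Esseen inequality bounds the tilted probability of the displayed event by $C(\sqrt n/\lambda+1)/\sqrt N=O(1/\mu)$. Lemma \ref{lem:far} now gives $\PP_\rho(\cE_{\id})^2=O(1/\mu)$.
\end{proof}

\subsection{Proof of Theorems \ref{thm:main} and \ref{thm:fixed}}
\label{app:main}

We return to the edgelighter walk. A subscript $t$ indicates a quantity computed from $(G_0,G_t)$ with $\rho=\rho_t$. Let $t_0$ be the first integer with $n\rho_{t_0}^2\le C_0\log n$.

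\begin{lem}\label{lem:early}
If $C_0=C_0(p)$ is large enough, then w.h.p.\ the identity is the unique optimal matching simultaneously for all $t\le t_0$.
\end{lem}

\begin{proof}
Let $\rho=\rho_{t_0}$. In this proof $c$ depends only on $p$. By Hoeffding's inequality under $\PP_\rho$ and Theorem \ref{thm:chi}, w.h.p.\ $\sum_la_{vl}b_{vl}\ge\frac34n\rho$ for all $v$ at time $t_0$. Given the walk, the pairs $(a_e,b_e)$ are independent, and the mean of this sum is the degree of $v$ in $U_{t_0}$. The sum exceeds its mean by $n\rho/4$ with probability at most $e^{-cn\rho^2}\le n^{-2}$. So w.h.p.\ $U_{t_0}$ has minimum degree at least $n\rho/2$, and then so does $U_t$ for every $t\le t_0$.

Condition on such a walk, and let $|\sigma|=k\ge2$. The mean of $S_t(\id)-S_t(\sigma)$ is $\#\{e\in U_t:\sigma e\ne e\}\ge kn\rho/4-k/2$. This variable depends, with bounded differences, on at most $kn$ independent pairs. By McDiarmid's inequality it is nonpositive with probability at most $e^{-ckn\rho^2}\le n^{-4k}$. Sum over $\sigma$ and over $t\le t_0<n^3$.
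\end{proof}

Fix this $C_0$. For bounded $y$, the time $t=t_1+yn^2/\log n$ has $\xi_t=e^{4y+o(1)}$, and $\xi_t$ increases with $t$. Since $e^{1.08}<3$, condition \eqref{eq:range} holds on $[t_0,t_3]$, where $t_3=t_1+0.27n^2/\log n$. Note that $t_3-t_2\gg w_n\log n$.

Theorem \ref{thm:chi} transfers limiting probabilities from $\PP_{\rho_t}$ to the walk. By Cauchy--Schwarz, it also gives $\PP((G_0,G_t)\in\mathcal A)\le(2\PP_{\rho_t}(\mathcal A))^{1/2}$ for every event $\mathcal A$. Hence each statement proved w.o.p.\ above holds w.h.p.\ \emph{simultaneously} at all times in $[t_0,t_3]$ that satisfy its hypotheses. In particular, Lemmas \ref{lem:gap} and \ref{lem:far} show that w.h.p., for all $t\in[t_0,t_3]$,
\begin{equation}\label{eq:key}
D_t>\sqrt n\quad\Longrightarrow\quad S_t(\sigma)<S_t(\id)\text{ whenever }|\sigma|\ge k_0 .
\end{equation}

\paragraph{The process $D_t$.}
Let $v_n=\sqrt{2n\log n}$, $x_t=(t-t_2)/w_n$ and $\bar\rho=2\sqrt{(\log n-1)/n}$. For $|x_t|\le2\log n$,
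\[
\rho_t^2=\bar\rho^{\,2}\big(1+\gamma^2\bar\rho/3-4x_tw_n/n^2+O(\log n/n)\big).
\]
The term in $\gamma^2$ cancels the cubic term of $I$. Stirling's formula then gives
\begin{equation}\label{eq:drift}
NI(\rho_t)-\log n!=-(1+o(1))x_tv_n+O(\log^2n).
\end{equation}
Put $X_t=(S_t(\id)-N\rho_t)/\sqrt N$. In this range $\lambda\sqrt N\sim v_n$, and w.o.p.\ $|\sum_e(a_e+b_e)|\le n\log n$. So by \eqref{eq:LR}, w.h.p.\ and uniformly for $|x_t|\le2\log n$,
\begin{equation}\label{eq:D}
D_t/v_n=(1+o(1))X_t-(1+o(1))x_t+o(1).
\end{equation}
At deterministic times in this range, $X_t$ is asymptotically $N(0,1)$, by Theorem \ref{thm:chi} and the central limit theorem. Thus, if $x_t\to x\in\mathbb R$,
\begin{equation}\label{eq:Dlim}
\PP(D_t>\sqrt n)\to1-\Phi(x),\qquad\PP(D_t\le-2\sqrt n)\to\Phi(x).
\end{equation}
Under $\PP_{\rho_t}$, $D_t$ has mean $NI(\rho_t)-\log n!$ and, for $t\ge t_0$, is sub-Gaussian with variance proxy $O(v_n^2)$. By \eqref{eq:drift} and the monotonicity of $I$, \eqref{eq:Dlim} extends to $x=-\infty$ when $t\ge t_0$. For the same reason, with $t_-=\lfloor t_2-w_n\log n\rfloor$,
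\begin{equation}\label{eq:before}
\text{w.h.p. }D_t>\sqrt n\text{ for all }t\in[t_0,t_-].
\end{equation}

\paragraph{Proof of Theorem \ref{thm:fixed}.}
Lemma \ref{lem:early} handles $t\le t_0$, so assume $t\ge t_0$. Part (i) follows from Lemma \ref{lem:exact}, \eqref{eq:key} and \eqref{eq:before}.

For (iii) with $x<\infty$, the bound on estimators follows from Lemma \ref{lem:conv}(a) and \eqref{eq:Dlim}. For $x=\infty$, pass to $\PP_{\rho_t}$ by Theorem \ref{thm:chi}. An estimator can lower $\rho$ by resampling pairs of the observed graph independently, so the best success probability is nondecreasing in $\rho$. It is therefore at most $1-\Phi(x')+o(1)$ for every real $x'$, and so tends to $0$.

The event displayed in (iii) has probability at least $1-\Phi(x)-o(1)$, by \eqref{eq:key} and \eqref{eq:Dlim}. On that event, an optimal matching of the relabeled pair recovers more than $n-k_0$ labels. The bound on estimators thus supplies the matching upper bound.

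Part (ii) follows from Lemma \ref{lem:cycles} if $t\le t_3$. If $t>t_3$, then $x=\infty$. Whenever all optimal matchings shuffle at most $n^\beta$ labels, an optimal matching of the relabeled pair recovers at least $n-n^\beta$ labels. By (iii) this has probability $o(1)$, in fact for every $\beta<1$. \qed

\paragraph{Proof of Theorem \ref{thm:main}.}
(i) Fix $\epsilon\in(0,1/4)$. Lemma \ref{lem:cycles} gives $\tanon\le t_1+\epsilon n^2/\log n$ w.h.p. Lemma \ref{lem:early}, the w.o.p.\ part of Lemma \ref{lem:exact}, \eqref{eq:key} and \eqref{eq:before} give $\tanon>t_1-\epsilon n^2/\log n$ w.h.p.

(ii) Fix $x\in\mathbb R$ and let $t_+=\lfloor t_2+xw_n\rfloor$. Lemma \ref{lem:conv}(b) and \eqref{eq:Dlim} give $\PP(\tanon\le t_+)\ge\Phi(x)-o(1)$.

For the reverse bound, note that $n^\beta\ge k_0$. By Lemma \ref{lem:early}, \eqref{eq:key} and \eqref{eq:before}, outside an event of probability $o(1)$, $\tanon\le t_+$ implies that $D_t\le\sqrt n$ for some $t\in[t_-,t_+]$. By \eqref{eq:D}, this $t$ has $X_t\le x+o(1)$. As $X_{t_-}$ is asymptotically $N(0,1)$, it remains to show that
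\begin{equation}\label{eq:frozen}
\max_{t_-\le t\le t_+}|X_t-X_{t_-}|\to0\quad\text{in probability.}
\end{equation}

Condition on the history up to time $t_-$, and let $m=t-t_-\le n^{3/2}\log n$. Then $S_t(\id)$ is a function of $m$ independent pairs, each consisting of a vertex and a coin. Changing one of them alters at most four entries of $G_t$. So w.o.p.\ $S_t(\id)$ is within $\sqrt m\log n=o(n)$ of its conditional mean.

Restarting the walker at a uniform vertex changes this mean by $O(1)$. The mean is therefore $\PP(e\in U_m)S_{t_-}(\id)+O(1)$. Bonferroni's inequalities give
\[
\PP(e\in U_m)=1-2m/n^2+O(m/n^3+m^2/n^4)=\rho_m+O(\log^2n/n).
\]
W.h.p.\ $|S_{t_-}(\id)|\le n^{3/2}\log n$. Since $\rho_t=\rho_m\rho_{t_-}$, we get $X_t=\rho_mX_{t_-}+o(1)$ w.h.p., uniformly in $t$. As $\rho_m\to1$ uniformly, \eqref{eq:frozen} follows. \qed

\subsection{Proof of Theorem \ref{thm:cut}}
\label{app:cut}

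Let $t=\lfloor\frac12n^2\log n+xn^2\rfloor$, so that $\rho=\rho_t\sim e^{-2x}/n$. Fix any initial vertex and graph. Form a second walk by replacing $L_0$ and $L_t$ with fresh uniform vertices. Its untraversed set is independent of $L_t$. This set equals $U_t$ unless one of the four first or last pairs of the two walks is missed by $L_2,\dots,L_{t-2}$. By \eqref{eq:frob}, that has probability at most $4\rho_{t-4}^{1/2}=o(1)$. By Theorem \ref{thm:chi}, the law of $Z_t$ is then within $o(1)$ of $\mathrm{Unif}(V)\otimes P^a_\rho$ in total variation, uniformly over initial states.

The distance from this product law to $\pi^\circ$ is $\E(1-\Lambda_{\id})_+$, where $a$ is fixed and $B\sim\ER(n,p)$. Along any subsequence on which $\rho^2\sum_ea_e^2\to v^2$,
\[
\log\Lambda_{\id}=\rho\sum_ea_eb_e-\frac{\rho^2}2\sum_ea_e^2b_e^2+O(N\rho^3)\to N(-v^2/2,v^2)
\]
in distribution. The distance therefore tends to $2\Phi(v/2)-1$, which increases with $v$. The largest value of $\sum_ea_e^2$ is $\kappa^2N$, attained by the empty or the complete graph, and it gives $v=\kappa e^{-2x}/\sqrt2$. This proves the limit. The remaining claims follow from the monotonicity of $d(t)$ and Theorem \ref{thm:main}. \qed

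\end{document}
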